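# Learning Wigner functions from the fewest points in phase space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wigner tomography characterizes a bosonic mode by measuring displaced parity at chosen phase-space points. A full scan below photon number $d$ uses about $d^2$ points, and it has been proposed that sparse states need only about $\log d$. We determine how many points are needed to reconstruct such states in trace distance. At fixed accuracy, with polynomially many shots and up to logarithmic factors, a pure state on $s\ge2$ unknown Fock levels needs $\min\{s^3,d\}$ points if they may be chosen adaptively. If they are chosen in advance, a state of rank $r$ needs $\min\{s^{3/2}\sqrt d,\,rd\}$ points. Both laws have matching lower bounds and polynomial-time algorithms. An exponential saving in points is therefore possible. It requires feedback even for two occupied levels, and one round of feedback suffices. The adaptive protocol also applies to mixed, approximately sparse and multimode states. No such saving is possible in the total number of shots, or for superpositions of unknown coherent states.

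## I. Introduction

Displaced parity is the standard readout for an oscillator coupled to a qubit [2]. Each choice of displacement gives one value of the Wigner function. A state with fewer than $d$ photons has about $d^2$ parameters, and a complete scan needs as many points. Compressed sensing lowers this to $rd$ times logarithmic factors for states of rank $r$ [3]. Yet many states of interest occupy only a few Fock levels, or are superpositions of a few coherent states.

Tang *et al.* [1] asked whether the whole Wigner function can be characterized without a dense grid. For both sparse families they proved that $O(s^4\log d)$ random points give a fixed mean squared prediction error. That guarantee does not identify the state. As we show in Sec. III, under every sampling distribution there are two orthogonal two-level states whose Wigner functions differ by $O(1/d)$ in mean square. The physical question therefore remains: *How many phase-space points are needed to reconstruct a sparse state with high fidelity?*

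Here we answer this question. For a state on at most $s\ge2$ unknown levels below $d$, at fixed accuracy and with polynomially many shots, the optimal numbers of points are the following, up to logarithmic factors.

| States | Adaptive points | Points chosen in advance |
|---|---|---|
| Pure, any $s$ | $\min\{s^3,d\}$ | $\min\{s^{3/2}\sqrt d,\,d\}$ |
| Rank $r$, $s\le d^{1/3}$ | $s^3$ | $s^{3/2}\sqrt d$ |
| Rank $r$, $s>d^{1/3}$ | $d$ for bounded $r$ | $\min\{s^{3/2}\sqrt d,\,rd\}$ |

For fixed $s$, one round of feedback lowers the cost from about $\sqrt d$ points to a power of $\log d$. This gives a provable exponential advantage for adaptive Wigner sampling, which has recently been implemented in circuit QED [4]. The key step is that the photon-number distribution of an *arbitrary* state can be estimated from polylogarithmically many Wigner values.

We proceed as follows. Sec. II fixes notation and Sec. III defines the learning task. Sec. IV presents the protocols and Sec. V the lower bounds. Sec. VI discusses particular families of states and Sec. VII concludes. Related works and all proofs are in the Appendix.

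## II. Wigner functions and displaced parity measurements

Let $\Pi_\alpha=D(\alpha)(-1)^{\hat n}D(-\alpha)$. We use the rescaled Wigner function
$$F_X(\alpha)=\operatorname{tr}(X\Pi_\alpha)=\tfrac\pi2W_X(\alpha).$$
One *shot* at $\alpha$ consumes a copy of $\rho$ and returns $\pm1$ with mean $F_\rho(\alpha)$. The average $y$ of $K$ shots satisfies $\mathbb E y^2\le F_\rho(\alpha)^2+1/K$.

Write $2\alpha=\sqrt z\,e^{i\theta}$ and $d\mu=dz\,d\theta/2\pi$. The map $X\mapsto F_X$ is an isometry from the Hilbert–Schmidt norm $\|\cdot\|_2$ to $L^2(\mu)$. Hence the functions $F_{mn}=F_{|m\rangle\langle n|}$ are orthonormal, and
$$X_{mn}=\int F_X\overline{F_{mn}}\,d\mu. \tag{1}$$
For $m\le n$ they are given by [5]
$$F_{mn}=(-1)^me^{i(n-m)\theta}\ell_{mn}(z),\qquad \ell_{mn}(z)=\sqrt{\tfrac{m!}{n!}}\,z^{(n-m)/2}L_m^{(n-m)}(z)\,e^{-z/2}.$$
We have $\int_0^\infty\ell_{mn}^2\,dz=1$, and $|\ell_{mn}|\le1$ because $\Pi_\alpha$ is unitary. For $M$ modes, $\Pi_\alpha$ is the joint displaced parity, and $F_{mn}$ and $\mu$ are products over the modes.

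The symbols $\lesssim$ and $\asymp$ hide absolute constants. A tilde on $O$ or $\Theta$ hides logarithmic factors. Throughout, $d\ge2$.

## III. An overview of learning protocols

Let $\mathcal S(d,s,r)$, with $1\le r\le s\le d$, be the set of states of rank at most $r$ supported on at most $s$ of the levels $0,\dots,d-1$. The occupied levels are unknown. For pure states this is the Fock-sparse class of Ref. [1]. The mixed states of that class have at most $s^2$ nonzero entries, so they occupy at most $s^2$ levels.

A protocol takes at most $\mathcal K$ shots in total, at no more than $\mathcal N$ distinct points. An *adaptive* protocol may choose each point using all earlier outcomes. A *nonadaptive* protocol chooses its set of points beforehand, possibly at random. A protocol *learns* a class if, for every $\rho$ in the class, its output satisfies
$$\tfrac12\|\hat\rho-\rho\|_1\le\epsilon$$
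with probability at least $1-\delta$. We take $\epsilon,\delta\in(0,1/2)$. This criterion gives $|W_{\hat\rho}-W_\rho|\le4\epsilon/\pi$ everywhere, so it bounds the prediction risk under every distribution.

Small risk is a much weaker requirement. The Wigner functions of the orthogonal states $(|0\rangle\pm|n\rangle)/\sqrt2$ differ by $(4/\pi)\operatorname{Re}\langle0|\Pi_\alpha|n\rangle$, and $\sum_n|\langle0|\Pi_\alpha|n\rangle|^2=1$. For every distribution of $\alpha$, some $1\le n<d$ therefore has mean squared difference at most $16/(\pi^2(d-1))$. At a risk of order $1/d$, the bound of Ref. [1] becomes $O(s^4d^2\log d)$ points, which exceeds a full scan.

## IV. Implementation of learning protocols for sparse states

Both protocols sample from a window $0<z\le Z$ in each mode, where
$$Z=11(d+k),\qquad k=\lceil C_1\log(dsM/\epsilon)\rceil, \tag{2}$$
and $C_1$ is a large absolute constant. Except in Theorem 1 we take $M=1$.

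### A. Learning with one round of feedback

The first round finds the occupied levels. It estimates the populations by Monte Carlo integration of Eq. (1), after deleting from each $F_{nn}$ the region where it is unusually large. The deleted region is rotationally symmetric, so the coherences of $\rho$ contribute no bias, however concentrated their Wigner functions are. Balancing bias against variance gives every population below the cutoff to additive error $\eta$ from $\widetilde O(\eta^{-3})$ points. The second round samples where the coherences between the $s$ most populated levels can be seen.

**Theorem 1.** *Let $\rho$ be any state of $M$ modes. Let $\tau$ be the least weight of $\rho$ outside a set of $s$ Fock states whose photon numbers are all below $d$. There is a two-round protocol with*
$$\mathcal N=O\!\left(\frac{s^3}{\epsilon^6}\,(C\log Z)^{2M}\log\frac{d^M}{\delta}\right)$$
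*points and $Z^M$ shots per point whose output satisfies $\frac12\|\hat\rho-\rho\|_1\le2\sqrt\tau+\epsilon$ with probability at least $1-\delta$. Here $C$ is an absolute constant.*

The state need not be pure, exactly sparse, or supported below the cutoff. The proof is in Sec. VIII C.

### B. Learning from points chosen in advance

Without feedback, the points must be able to detect every possible coherence. The relevant quantity is the largest value that $\sum|F_{mn}(\alpha)|^2$, summed over pairs of occupied levels, can take at one point. We show that it is $O(s^{3/2}/\sqrt z)$. The reconstruction repeatedly estimates the residual from a fresh batch of points and thresholds the result.

**Theorem 2.** *A nonadaptive protocol learns $\mathcal S(d,s,r)$ with*
$$\mathcal N=\widetilde O\big(\min\{s^{3/2}\sqrt d,\;rd\}\big)$$
*points and $O(rZ/\epsilon^2)$ shots per point. The number of points depends only polylogarithmically on $1/\epsilon$ and $1/\delta$.*

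The bound $rd$ goes back to Ref. [3], and the bound $s^{3/2}\sqrt d$ is new. The proof is in Sec. VIII D. For fixed $M$, both protocols use a number of arithmetic operations polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$.

## V. Limits on learning Wigner functions

### A. States with sparse Fock support

The exponents have a geometric origin. A superposition of $s$ neighboring levels can have its phase localized to about $1/s$. At radius $\sqrt d$ it occupies an arc of length $\sqrt d/s$, which bends by $\sqrt d/s^2$. Its Wigner function lives on the midpoints of chords of this arc [8]. That region has area $d/s^3$, and even an adaptive protocol has to find it inside a disc of area $d$.

Now superpose the arc with a squeezed state at the origin. The relative phase is visible only on a strip of length $\sqrt d/s$ and width $1/\sqrt s$. An adaptive protocol can infer the position of the strip from the populations. A nonadaptive protocol has to hit it by chance. Sec. VIII E makes both arguments rigorous.

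**Theorem 3.** *Let $s\ge2$ and $L=\log(d\mathcal K)$. Every protocol that learns $\mathcal S(d,s,r)$ with $\epsilon=1/4$ and $\delta=1/3$ satisfies*
$$\mathcal N\gtrsim\min\{s^3/L^3,\;d/L\}.$$
*Every nonadaptive one satisfies*
$$\mathcal N\gtrsim\min\{s^{3/2}\sqrt d,\;rd\}/L^2.$$

The shot budget enters only through its logarithm. Beating either law by a power of $d$ would require $\exp(d^{\Omega(1)})$ shots. Theorems 1–3 together prove the table in Sec. I.

The saving in points does not extend to shots.

**Theorem 4.** *Every protocol that learns the Fock states $\mathcal S(d,1,1)$ with $\epsilon=1/4$ and $\delta=1/3$ uses $\mathcal K\gtrsim d$ shots.*

For fixed $s$ and $\epsilon$, Theorem 1 is thus optimal in both points and shots, up to logarithmic factors. The same order of shots is known for estimating the fidelity with a given Fock state [9].

### B. States with sparse coherent-state support

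**Corollary 1.** *Let $R\ge2$. Consider superpositions of at most $s$ coherent states with amplitudes of modulus at most $R$, whose Gram matrix has least eigenvalue at least $\gamma\in(0,1]$. A nonadaptive protocol learns this class with $\widetilde O(R^2+\log(s/\gamma))$ points and polynomially many shots. Even for $s=1$, every adaptive protocol with $\epsilon=1/4$ and $\delta=1/3$ needs $\mathcal N\gtrsim R^2/\log(2\mathcal K)$.*

Theorem 4 and Corollary 1 are proved in Sec. VIII F.

## VI. Discussions

*Binomial code states.* A binomial code of fixed order occupies a bounded number of levels, whatever their spacing. Theorem 1 reconstructs its states with high fidelity from polylogarithmically many points, without knowing the spacing. Leakage of total weight $\tau$ adds at most $2\sqrt\tau$ to the error.

*Cat states.* The two sparse families have the same cost for prediction [1], but exponentially different costs for reconstruction. A Fock state extends over a whole disc, whereas a coherent state can hide anywhere in it. Our lower bound concerns unknown component positions. It does not exclude cheaper protocols for cats with a known center.

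*Multimode states.* Ref. [1] leaves the multimode case open. For every fixed $M$, Theorem 1 uses $\widetilde O(s^3)$ points. A nonadaptive protocol needs $\widetilde\Omega(d^{M/2})$ points already for $s=2$ (Sec. VIII E).

## VII. Conclusions

A Fock-sparse state can be reconstructed without a dense grid, from a number of points polylogarithmic in the cutoff. One round of feedback is necessary and sufficient for this, and the optimal dependence on the sparsity is cubic. Without feedback we have found the optimal number of points for every sparsity, rank and cutoff.

Several questions remain. We have not determined the adaptive optimum when $s>d^{1/3}$ and the rank grows, or the optimal dependence of the shot count on $s$. We do not expect the factor $\epsilon^{-6}$ to be sharp. The results assume ideal parity readout, and the constants have not been optimized.

## VIII. Appendix

Sec. VIII A reviews related works. Sec. VIII B proves the estimates on Laguerre functions used by both protocols. Secs. VIII C–F prove the main results in order.

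### A. Related works

Ohliger *et al.* [3] treat low-rank recovery from Wigner values. Importance sampling of phase space comes from direct fidelity estimation [11]. He *et al.* [6] and Wong *et al.* [7] use it for tomography on a *known* subspace, and our second round is a version of their method.

Fawzi, Oufkir and Salzmann [9] characterize the number of shots for fidelity estimation. Xu [10] shows that, for known $n$, estimating the coherence between $|0\rangle$ and $|n\rangle$ takes $\Theta(\sqrt n)$ parity shots. These results concern known targets and do not bound the number of points needed when the levels are unknown. Adaptivity is known to reduce the copy cost of learning Gaussian states with Gaussian measurements [12]. Sparse states of qubits are studied in Refs. [13, 14].

Turning points are a known obstacle in the sparse recovery of spherical harmonics [15, 16]. Lemma 1 below uses Sonin's classical method [17]. Related Laguerre inequalities are due to Krasikov [18], and we include a proof because we need uniformity in both indices. Fresh batches are borrowed from the golfing scheme [19], and the thresholding steps from Refs. [20, 21].

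### B. Lemmas for Theorems 1 and 2

Define
$$\Delta_{mn}(z)=2(m+n+1)z-z^2-(n-m)^2.$$

**Lemma 1.** *For all $0\le m\le n$ and $z>0$:*

*(a) $\ell_{mn}(z)^2\lesssim|\Delta_{mn}(z)|^{-1/2}$.*

*(b) $\ell_{mn}(z)^2\lesssim z^{-1/2}$.*

*(c) $|z\ell_{mn}'(z)|^2\le(m+n+1)/2$.*

*(d) If $n<d$ and $Z$ is as in Eq. (2), then $\int_Z^\infty\ell_{mn}^2\,dz\le e^{-2k}$.*

*Proof.* Drop the indices, and put
$$q=n-m,\qquad \nu=m+n+1,\qquad A=\sqrt{(2m+1)(2n+1)},\qquad u=z-\nu.$$
Then $\nu^2=A^2+q^2$, $1\le A\le\nu\le A^2$ and $\Delta=A^2-u^2$. The three-term recurrence is
$$z\ell_{mn}=\nu\ell_{mn}-\sqrt{(m+1)(n+1)}\,\ell_{m+1,n+1}-\sqrt{mn}\,\ell_{m-1,n-1}.$$
On the indices reached in $k$ steps from $n<d$, this symmetric tridiagonal matrix has absolute row sums at most $4(d+k)$. Hence $\|z^k\ell\|_{L^2}\le(4(d+k))^k$. Since $4e<11$, this proves (d).

Let dots denote derivatives in $t=\log z$, and set $Q=\Delta/4$. Laguerre's equation reads $\ddot\ell+Q\ell=0$, and $\dot Q=-zu/2$. The function $E=\dot\ell^2+Q\ell^2$ vanishes at $z=0$ and $z=\infty$, and $dE/dz=-u\ell^2/2$. The recurrence gives $\int u^2\ell^2dz=(A^2+1)/2\le A^2$. Therefore
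$$0\le E\le A/2. \tag{3}$$

*The region $Q>0$.* Put $w=Q^{1/4}\ell$ and $dv=Q^{1/2}dt$. Then $w_{vv}+(1+\Phi)w=0$, where
$$\Phi=\frac{5\dot Q^2}{16Q^3}-\frac{\ddot Q}{4Q^2}=5\Psi-\frac{z(z+2\nu)}{\Delta^2},\qquad\Psi=\frac{z^2A^2}{\Delta^3}.$$
Since $A\le\nu$, we have $\Delta/A^2\le z(2\nu-z)/\nu^2$, and so $(z+2\nu)\Delta\le4zA^2$. It follows that $\Psi\le\Phi\le5\Psi$.

The derivative of $\Psi$ has the sign of $\Delta+3uz=2z^2-\nu z-q^2$. Thus $\Psi$ increases as one moves away from a single point $z_*\in[\nu/2,\nu)$. At that point $\Delta=3|u|z_*\ge\frac32|u|A$, which forces $|u|\le A/2$ and $Q\ge3A^2/16$. Also $\dot Q=2Q/3$ there, so $w_v=Q^{-1/4}(\dot\ell+\ell/6)$. By Eq. (3), the function
$$V=w^2+\frac{w_v^2}{1+\Phi}$$
satisfies $V(z_*)\lesssim E/\sqrt Q\lesssim1$. Moreover,
$$dV=-\frac{w_v^2\,d\Phi}{(1+\Phi)^2},\qquad d\big[(1+\Phi)V\big]=w^2\,d\Phi.$$

Move away from $z_*$ in either direction. Where $\Phi$ increases, $V$ does not increase. On an interval where $\Phi$ decreases, it falls by a factor of at most 5, because $\Psi\le\Phi\le5\Psi$ and $\Psi$ increases. There $V$ grows by a factor of at most 5. The number of such intervals is bounded, since $\Phi$ is a rational function of bounded degree. Hence $\sqrt Q\,\ell^2\le V\lesssim1$.

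*Turning points.* Let $z_0=\nu\pm A$ be positive, and put $t_0=\log z_0$ and $\kappa=(z_0A/2)^{1/3}$. Then
$$z_0\le2A\kappa,\qquad z_0\le2\kappa^2,\qquad\kappa\ge\tfrac12. \tag{4}$$
The first two inequalities follow from $z_0\le2A^2$. The third is clear for $z_0=\nu+A$. For $z_0=\nu-A$ we have $q\ge1$ and $z_0A=q^2A/(\nu+A)\ge q^2A/(q+2A)\ge1/3$.

Call $|t-t_0|\le c/\kappa$ the *zone* of $z_0$, where $c$ is a small absolute constant. By Eq. (4), $|z-z_0|\le4c\min\{z_0,A\}$ in the zone. Thus $|\dot Q|\asymp\kappa^3$ and $|Q|\asymp\kappa^3|t-t_0|$ there. On the part with $Q>0$ and $|t-t_0|\ge c/(2\kappa)$, the previous step gives $\ell^2\lesssim1/\kappa$.

In the variable $\kappa(t-t_0)$, the zone is a fixed interval and the differential equation has a bounded coefficient. The mean value theorem gives a point where both $\ell$ and its rescaled derivative are $O(\kappa^{-1/2})$. Gronwall's inequality then gives $\ell^2\lesssim1/\kappa$ throughout the zone.

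*The region $Q<0$.* Beyond $z_0$, the function $\ell^2$ is convex in $t$ and tends to zero. It therefore decreases outward and remains $O(1/\kappa)$. This proves (a) where $|Q|\le4\kappa^2$. With $h=|z-z_0|$ we have $4|Q|=h(2A+h)$, and Eq. (4) gives
$$|\dot Q|\le\tfrac12(z_0+h)(A+h)\le\kappa^3+6\kappa|Q|.$$
This is at most $4|Q|^{3/2}$ once $|Q|\ge4\kappa^2$. Since $E\ge0$, we also have $|\dot\ell|\ge|Q|^{1/2}|\ell|$. The outward logarithmic derivative of $|Q|^{1/2}\ell^2$ is then at most $|\dot Q|/(2|Q|)-2|Q|^{1/2}\le0$. This completes (a).

For (c), use Eq. (3) where $Q\ge0$. Where $Q<0$, the identity $d(\dot\ell^2)=|Q|\,d(\ell^2)$ shows that $\dot\ell^2$ decreases outward.

For (b), consider first the zones and the points beyond them with $z\le2z_0$. There $\ell^2\lesssim1/\kappa\lesssim z^{-1/2}$. For $z\ge2(\nu+A)$, use (a) and $|\Delta|\ge z^2/4\ge z$. On the remaining interval, $\Delta/z=2\nu-z-q^2/z$ is concave. At an endpoint adjoining a zone it is $\gtrsim\kappa^2/z_0\gtrsim1$. If $q=0$, the other endpoint is $z=0$, where it tends to $2\nu$. Hence $\Delta\gtrsim z$ on this interval, and (a) applies. ∎

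**Lemma 2.** *For every $n\ge0$ and every $S\subseteq\{0,\dots,n\}$,*
$$\int_0^Z(1+z)\,\ell_{nn}^4\,dz\lesssim\log Z,\qquad\qquad\sum_{m\in S}\ell_{mn}(z)^2\lesssim\sqrt{|S|/z}.$$

*Proof.* We have $\int\ell_{nn}^4\le1$, and Lemma 1 gives $z\ell_{nn}^4\lesssim\min\{1,|4n+2-z|^{-1}\}$. This proves the first bound.

For the second, write
$$\Delta_{mn}=2z(2n+1)-(m-n-z)^2.$$
If $z\le8n+4$, the two roots in $m$ are at least $\sqrt2\,z$ apart. Let $h_m$ be the distance from $m$ to the nearer root. Lemma 1 gives $\ell_{mn}^2\lesssim z^{-1/2}\min\{1,h_m^{-1/2}\}$, and the sum of these minima over $|S|$ distinct integers is $O(\sqrt{|S|})$.

If $z>8n+4$, then $|\Delta_{mn}|\ge z^2/2$ and $|S|\le n+1\le z$. The sum is then $O(|S|/z)=O(\sqrt{|S|/z})$. ∎

We also use the median-of-means estimator [22], applied to real and imaginary parts. From $N\gtrsim\log(2/\delta)$ independent copies of $\xi$, it returns $\hat\xi$ such that
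$$|\hat\xi-\mathbb E\xi|^2\lesssim\frac{\mathbb E|\xi|^2\,\log(2/\delta)}{N} \tag{5}$$
with probability at least $1-\delta$. In all the sampling distributions below, the angles are uniform.

### C. Proof of Theorem 1

Here $m,n,j$ are multi-indices and the window is $(0,Z]^M$. Since $K=Z^M$,
$$\int_{\rm window}\mathbb E[y^2\mid\alpha]\,d\mu\le\operatorname{tr}\rho^2+Z^M/K\le2. \tag{6}$$
By Lemma 1(d), each $F_{mn}$ with indices below $d$ has $L^2$ norm at most $\sqrt Me^{-k}$ outside the window.

*First round.* Sample $z$ in the window with density
$$p(z)=\prod_{i=1}^M\frac1{(1+z_i)\log(1+Z)}.$$
By Lemma 2, every $j$, including those above the cutoff, satisfies
$$\int_{\rm window}\frac{F_{jj}^4}{p}\,dz\le\Lambda:=(C\log Z)^{2M}.$$
Put $\eta=\epsilon^2/(32s)$ and $B=4\Lambda/\eta$. For each $n$ below the cutoff, let $g_n$ equal $F_{nn}$ on the part of the window where $F_{nn}^2\le Bp$, and zero elsewhere. Define $\xi_n=yg_n/p$.

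The function $g_n$ does not depend on the angles, and the angular average of $F_\rho$ is $\sum_j\rho_{jj}F_{jj}$. Hence
$$\mathbb E\xi_n=\sum_j\rho_{jj}\int F_{jj}\,g_n\,dz.$$
Orthonormality and Hölder's inequality give
$$\Big|\int F_{jj}g_n\,dz-\delta_{jn}\Big|\le\frac1B\int_{\rm window}\frac{|F_{jj}|\,|F_{nn}|^3}{p}\,dz+\sqrt Me^{-k}\le\frac\Lambda B+\sqrt Me^{-k}\le\frac\eta2.$$
The $\rho_{jj}$ form a probability distribution, so $|\mathbb E\xi_n-\rho_{nn}|\le\eta/2$. Also $g_n^2/p\le B$, so Eq. (6) gives $\mathbb E\xi_n^2\le2B$.

By Eq. (5) and a union bound, $O(\Lambda\eta^{-3}\log(d^M/\delta))$ points estimate all $d^M$ populations within $\eta$, with probability at least $1-\delta/2$. Let $T$ consist of the $s$ indices with the largest estimates, and let $P_T$ project onto them. Then
$$w:=\operatorname{tr}(P_T\rho)\ge1-\tau-2s\eta.$$

*Second round.* Sample $z$ in the window with density
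$$p_T=\frac1H\sum_{m,n\in T}|F_{mn}|^2,$$
where the normalizing constant satisfies $H\le s^2$. For $m,n\in T$, put $\xi_{mn}=y\overline{F_{mn}}/p_T$. By Eqs. (1) and (6),
$$|\mathbb E\xi_{mn}-\rho_{mn}|\le\sqrt Me^{-k},\qquad\sum_{m,n\in T}\mathbb E|\xi_{mn}|^2\le2H\le2s^2.$$
Apply Eq. (5) to every entry, using $O(s^3\epsilon^{-2}\log(2s/\delta))$ points. With probability at least $1-\delta/2$, the resulting matrix $X$ satisfies
$$\|X-P_T\rho P_T\|_1\le\sqrt s\,\|X-P_T\rho P_T\|_2\le\epsilon/2.$$

Output a density matrix $\hat\rho$ on $T$ nearest to $X$ in trace norm. If $w=0$, the claimed bound is trivial. Otherwise let $\sigma=P_T\rho P_T/w$. The gentle measurement inequality gives $\frac12\|\rho-\sigma\|_1\le\sqrt{1-w}$. By the choice of $\hat\rho$,
$$\tfrac12\|\hat\rho-\sigma\|_1\le\|X-\sigma\|_1\le1-w+\epsilon/2.$$
Therefore
$$\tfrac12\|\hat\rho-\rho\|_1\le2\sqrt{\tau+2s\eta}+\epsilon/2\le2\sqrt\tau+\epsilon.\qquad∎$$

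### D. Proof of Theorem 2

Draw $J=O(\log(r/\epsilon))$ independent batches of $N$ points in advance, and put $\lambda=\log(2dJ/\delta)$. Starting from $X_0=0$, we use one batch per step to construct Hermitian $d\times d$ matrices satisfying
$$\|\rho-X_{j+1}\|_2^2\le\tfrac14\big(\|\rho-X_j\|_2^2+Z/K\big). \tag{7}$$
Each step will fail with conditional probability at most $\delta/J$.

With $K=O(rZ/\epsilon^2)$, Eq. (7) gives $\|\rho-X_J\|_2^2\le4^{-J}+Z/(3K)\le\epsilon^2/(2r)$. Let $\hat\rho$ be a density matrix of rank at most $r$ nearest to $X_J$ in $\|\cdot\|_2$, found by diagonalization. Then
$$\|\hat\rho-\rho\|_1\le\sqrt{2r}\cdot2\|\rho-X_J\|_2\le2\epsilon.$$

It remains to achieve Eq. (7) in two ways. Condition on the earlier batches. Write $Y=\rho-X_j$ and $y'=y-F_{X_j}(\alpha)$, so that $y'$ has conditional mean $F_Y(\alpha)$ and variance at most $1/K$.

*Using sparsity.* Describe Hermitian matrices by their entries with $m\le n$. The Euclidean norm of these entries is within a factor $\sqrt2$ of $\|\cdot\|_2$. An *$s$-pattern* is a set of such pairs with at most $s$ values of $n$, and at most $s$ values of $m$ for each $n$. The state $\rho$ is supported on an $s$-pattern. To find the best approximation supported on an $s$-pattern, keep the $s$ largest entries of each column, and then the $s$ columns of largest remaining norm.

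Sample with density $p(z)=1/(2\sqrt{Zz})$. By Lemma 2, every $2s$-pattern $\Gamma$ satisfies
$$\sum_{(m,n)\in\Gamma}\frac{\ell_{mn}(z)^2}{p(z)}\lesssim s^{3/2}\sqrt Z.$$
The variables $\xi_{mn}=y'\overline{F_{mn}}/p$ have means within $e^{-k}\|Y\|_2$ of $Y_{mn}$. For every such $\Gamma$,
$$\sum_\Gamma\mathbb E|\xi_{mn}|^2\lesssim s^{3/2}\sqrt Z\,\big(\|Y\|_2^2+Z/K\big).$$

Apply Eq. (5) to every entry to obtain an estimate $Y+\mathcal E$. The union bound is needed only over entries, and not over patterns. For any absolute $c>0$, a batch size $N=O(s^{3/2}\sqrt Z\,\lambda)$ therefore gives
$$\sum_\Gamma|\mathcal E_{mn}|^2\le c\,\big(\|Y\|_2^2+Z/K\big)$$
for all $2s$-patterns at once.

Let $X_{j+1}$ be the best $s$-pattern approximation to $X_j+(Y+\mathcal E)=\rho+\mathcal E$. Let $\Gamma$ be the union of the supports of $X_{j+1}$ and $\rho$. Both matrices vanish outside $\Gamma$, so optimality gives $\|X_{j+1}-\rho-\mathcal E_\Gamma\|\le\|\mathcal E_\Gamma\|$ in the Euclidean norm. Thus $\|X_{j+1}-\rho\|\le2\|\mathcal E_\Gamma\|$, which proves Eq. (7).

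*Using rank.* Now keep $X_j$ of rank at most $r$, so that $|F_Y|\le\sqrt{2r}\,\|Y\|_2$. Sample $z$ uniformly in the window. Let $P$ project onto the first $d$ levels, and let $Y+\mathcal E$ be the batch average of $Zy'P\Pi_\alpha P$.

We use the matrix Bernstein inequality [23]. The average of $N$ independent centered Hermitian $d\times d$ matrices, with norms at most $a$ and second moments of norm at most $v$, has norm $O(\sqrt{v\lambda/N}+a\lambda/N)$ with probability at least $1-\delta/(2J)$.

For the choice of points, we may take $v=Z\|Y\|_2^2$ and $a=2Z\sqrt{2r}\,\|Y\|_2$. For the $NK$ shots, conditionally on the points, we may take $v=Z^2$ and $a=2Z$. The window contributes a bias of norm at most $de^{-k}\|Y\|_2$. Hence $N=O(rZ\lambda)$ gives
$$\|\mathcal E\|_{\rm op}^2\le\frac{\|Y\|_2^2+Z/K}{32r}.$$
Let $X_{j+1}$ be the best rank-$r$ approximation to $\rho+\mathcal E$. Then $X_{j+1}-\rho$ has rank at most $2r$ and operator norm at most $2\|\mathcal E\|_{\rm op}$. This proves Eq. (7). ∎

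### E. Proof of Theorem 3

#### 1. Hiding a region of phase space

**Lemma 3.** *Let $(\rho_+,\rho_-,\Omega)$ be random, where $\rho_\pm$ belong to a class and have trace distance greater than $1/2$. Suppose that $\Pr(\alpha\in\Omega)\le p$ for every $\alpha$. Consider a protocol that learns the class with $\epsilon=1/4$ and $\delta=1/3$. Then $\mathcal N\ge1/(10p)$ in each of the following cases.*

*(i) The protocol is nonadaptive, and $|F_{\rho_+}-F_{\rho_-}|\le1/(20\mathcal K)$ outside $\Omega$.*

*(ii) Both $|F_{\rho_\pm}|\le1/(20\mathcal K)$ outside $\Omega$.*

*Proof.* For each triple, the two output distributions must have total variation distance at least $1/3$.

In case (i), couple the two runs shot by shot. They differ with probability at most $1/40$ plus the probability that the chosen points meet $\Omega$. Averaging over the triple gives $1/3\le1/40+\mathcal Np$.

In case (ii), couple each run to a run in which all outcomes are fair coins. The points of that run are independent of the triple. The same argument gives $1/3\le2(1/40+\mathcal Np)$. ∎

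Set $\lambda=\lceil C_0\log(d\mathcal K)\rceil$. Call a quantity *negligible* if it is $O(d^3e^{-\lambda})$. For a large absolute $C_0$, all negligible quantities below are at most $1/(20\mathcal K)$.

Write $\hat a=\hat x+i\hat p$ and $U_\theta=e^{i\theta\hat n}$. Let $S_b$ be the squeezing unitary that scales $\hat x$ by $b$ and $\hat p$ by $1/b$. We will draw an amplitude $a$ uniformly from $[\sqrt d/8,\sqrt d/4]$, and rotate the states by a uniformly random angle. A polar rectangle centered at $a$ or $a/2$, with radial width $w_1$ and angular width $w_2$, then contains any fixed point with probability
$$O\big(w_1w_2/\sqrt d\big). \tag{8}$$

#### 2. Sparse states on an arc

Put
$$\omega=\max\{40\lambda/s,\;(\lambda/d)^{1/3}\}.$$
Assume for now that $\omega\le c_0$, a small absolute constant. Define the rectangle
$$\mathcal B=\big\{\zeta:|\operatorname{Re}\zeta|\le4\sqrt{\lambda\omega},\ |\operatorname{Im}\zeta|\le4\sqrt{\lambda/\omega}\big\}.$$

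**Lemma 4.** *For each $0\le a\le\sqrt d/4$ there is a unit vector $\psi_a$ on at most $s/2$ levels below $d$, such that $\langle\psi_a|\Pi_\alpha|\psi_{a'}\rangle$ is negligible unless*
$$2\alpha\in ae^{i\theta}+a'e^{i\theta'}+\mathcal B\quad\text{for some }|\theta|,|\theta'|\le\omega. \tag{9}$$
*The vector $\psi_0$ has even parity.*

*Proof.* Let $G_a=D(a)S_{\sqrt\omega}|0\rangle$. Its mean photon number is at most $a^2+1/\omega\le d/8$. By Markov's inequality, some integer $n_a<d/2$ has $|\langle n_a|G_a\rangle|^2\ge1/(2d)$.

With $h=\lceil e\pi/\omega\rceil$, define
$$f(\theta)=\left(\frac{\sin(h\theta/2)}{h\sin(\theta/2)}\right)^{2\lambda},\qquad\widetilde\psi_a=\int_{-\pi}^{\pi}f(\theta)\,e^{-i\theta n_a}\,U_\theta G_a\,\frac{d\theta}{2\pi}.$$
The function $f$ is a trigonometric polynomial of degree at most $9\lambda/\omega$. It has at most $19\lambda/\omega\le s/2$ frequencies. Thus $\widetilde\psi_a$ occupies at most $s/2$ levels around $n_a$, all below $d$.

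Since $f\ge0$, its constant Fourier coefficient is the largest in modulus. The coefficients sum to $f(0)=1$, so the constant one is at least $1/d$. Hence $\|\widetilde\psi_a\|^2\ge1/(2d^3)$. Let $\psi_a$ be the normalized vector. The vector $\psi_0$ is even because $G_0$ is.

We have $f\le1$ everywhere and $f\le e^{-2\lambda}$ for $\omega\le|\theta|\le\pi$. It therefore suffices to bound the overlap of $U_\theta G_a$ with $\Pi_\alpha U_{\theta'}G_{a'}$ for $|\theta|,|\theta'|\le\omega$. These are Gaussian states with means $ae^{i\theta}$ and $2\alpha-a'e^{i\theta'}$. Their variances are at most $\omega/2$ in $\hat x$ and $1/(4\omega)$ in $\hat p$.

If the difference of the means lies outside $\mathcal B$, cut the corresponding quadrature halfway between them. Each state has probability at most $e^{-4\lambda}$ on the wrong side of the cut. Their overlap is then at most $2e^{-2\lambda}$. ∎

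Since $\lambda\le d\omega^3$, we have
$$\sqrt{\lambda\omega}\le\sqrt d\,\omega^2,\qquad\sqrt{\lambda/\omega}\le\sqrt d\,\omega,\qquad\frac{\lambda}{\omega\sqrt d}\le\sqrt{\lambda\omega}. \tag{10}$$

*Adaptive protocols.* Take $a'=a$. By Eqs. (9) and (10), the Wigner function of $\psi_a$ is negligible unless
$$|\alpha|=a+O(\sqrt d\,\omega^2),\qquad\arg\alpha=O(\omega).$$
In particular it is negligible at the origin, so $\psi_a$ and $\Pi_0\psi_a$ are nearly orthogonal. Apply Lemma 3(ii) to this pair, with $\Omega$ the polar rectangle and its reflection through the origin. Eq. (8) gives $p=O(\omega^3)$, and so
$$\mathcal N\gtrsim\omega^{-3}\gtrsim\min\{s^3/\lambda^3,\;d/\lambda\}.$$
If $\omega>c_0$, this minimum is $O(1)$ and the bound follows from $\mathcal N\ge1$.

*Nonadaptive protocols.* Take $a'=0$. Eq. (9) becomes $2\alpha=e^{i\theta}(a+\zeta)$, with $\operatorname{Re}\zeta=O(\sqrt{\lambda\omega})$ and $\operatorname{Im}\zeta=O(\sqrt{\lambda/\omega})$. By Eq. (10), this implies
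$$|2\alpha|=a+O(\sqrt{\lambda\omega}),\qquad\arg\alpha=O(\omega).$$
In particular, $\langle\psi_a|\psi_0\rangle=\langle\psi_a|\Pi_0|\psi_0\rangle$ is negligible. Choose the phase of $\psi_a$ to make this overlap purely imaginary. The vectors $(\psi_0\pm\psi_a)/\sqrt2$ are then normalized and nearly orthogonal, and they occupy at most $s$ levels. Their functions $F$ differ by $2\operatorname{Re}\langle\psi_a|\Pi_\alpha|\psi_0\rangle$. Lemma 3(i) and Eq. (8) give $\mathcal N\gtrsim\omega^{-3/2}\sqrt{d/\lambda}$, that is,
$$\mathcal N\gtrsim\min\{s^{3/2}\sqrt d/\lambda^2,\;d/\lambda\}. \tag{11}$$

If $\omega>c_0$, then either $d\lesssim\lambda$, in which case Eq. (11) is trivial, or $s\lesssim\lambda$. In the latter case use $(|0\rangle\pm|n\rangle)/\sqrt2$, with $n$ a uniformly random integer in $[d/2,d)$. From $n!\ge(n/e)^n$ and $\log x\le x-1$,
$$\ell_{0n}(z)^2=e^{-z}z^n/n!\le e^{-(\sqrt z-\sqrt n)^2}.$$
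For each $z$, the inequality $|\ell_{0n}(z)|>e^{-\lambda}$ holds for only $O(\sqrt{\lambda d})$ values of $n<d$. Thus $\mathcal N\gtrsim\sqrt{d/\lambda}$, which again gives Eq. (11). For a fixed number $M$ of modes, drawing $n_1,\dots,n_M$ independently gives $\mathcal N=\Omega((d/\lambda)^{M/2})$ in the same way.

#### 3. States of higher rank

Let $r_0=\lfloor\min\{r,\,c_1s^{3/2}/\sqrt d\}\rfloor$, with $c_1$ a small absolute constant. If $r_0<\lambda$, then $\min\{rd,s^{3/2}\sqrt d\}\lesssim\lambda d$, and Eq. (11) already proves the theorem. Assume that $r_0\ge\lambda$.

Put $v=e^{-\lambda/r_0}$ and
$$X_0=\sum_{j<r_0}(-v)^j|j\rangle\langle j|.$$
Then $F_{X_0}(0)\ge1$. Extending the sum to infinity changes it negligibly in trace norm. The Laguerre generating function therefore gives, up to a negligible error,
$$F_{X_0}(\alpha)=\frac1{1-v}\exp\Big(-2|\alpha|^2\,\frac{1+v}{1-v}\Big).$$
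Since $\lambda/(2r_0)\le1-v\le\lambda/r_0$, this is negligible for $|\alpha|\ge\lambda/\sqrt{r_0}$.

Let $b=(r_0/d)^{1/6}$ and $U=D(a)S_b$. The function $F_{UX_0U^\dagger}$ is negligible outside the rectangle
$$|\operatorname{Re}\alpha-a|\le\frac{\lambda b}{\sqrt{r_0}},\qquad|\operatorname{Im}\alpha|\le\frac{\lambda}{b\sqrt{r_0}}.$$
Both widths are small compared with $a$, because $\lambda\le r_0\le c_1d$. The curvature correction $\lambda^2/(b^2r_0\sqrt d)$ is at most $\lambda b/\sqrt{r_0}$. This rectangle is thus contained in a polar rectangle with
$$w_1=O\big(\lambda b/\sqrt{r_0}\big),\qquad w_2=O\big(\lambda/(b\sqrt{r_0d})\big). \tag{12}$$

We next restrict to $s$ levels. The operator
$$U^\dagger(\hat n-a^2)U=2ab\,\hat x+b^2\hat x^2+b^{-2}\hat p^2-\tfrac12$$
changes the level by at most two. On vectors supported below level $3r_0$, its norm is at most $H=C(dr_0^2)^{1/3}$, for an absolute $C\ge1$. Hence
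$$\|(\hat n-a^2)^\lambda U|j\rangle\|\le H^\lambda\qquad(j<r_0).$$
Let $P$ project onto the levels with $|n-a^2|\le eH$. Then $\|(1-P)U|j\rangle\|\le e^{-\lambda}$. For small $c_1$ we have $7H\le s$, so $P$ contains at most $s$ levels, all below $d$. The matrix $X=PUX_0U^\dagger P$ has rank at most $r_0$ and differs negligibly from $UX_0U^\dagger$ in trace norm.

Finally, put $Y=X-\Pi_0X\Pi_0$. It is Hermitian, traceless and supported on the same levels. It has at most $r_0$ positive and at most $r_0$ negative eigenvalues. Since $F_Y(\alpha)=F_X(\alpha)-F_X(-\alpha)$, we have $\|Y\|_1\ge F_Y(a)\ge1/2$.

The normalized positive and negative parts $\rho_\pm=2Y_\pm/\|Y\|_1$ are orthogonal states in $\mathcal S(d,s,r)$. Their Wigner functions differ negligibly outside the polar rectangle and its reflection. Lemma 3(i), with Eqs. (8) and (12), gives
$$\mathcal N\gtrsim r_0d/\lambda^2\gtrsim\min\{rd,\;s^{3/2}\sqrt d\}/\lambda^2.\qquad∎$$

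### F. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We may assume that $d$ is large. Set $n=d-2$ and $\ell_j=\ell_{jj}$. The protocol must distinguish $|n-1\rangle$ from $|n+1\rangle$, whose shot means are $\ell_{n-1}$ and $\ell_{n+1}$ up to a common sign. The Laguerre recurrences give
$$(n+1)(\ell_{n+1}-\ell_{n-1})=2z\ell_n'+\ell_n-\ell_{n-1},\qquad\ell_j-\ell_{j+1}=\sqrt{\tfrac z{j+1}}\,\ell_{j,j+1}.$$

By the first identity and Lemma 1(c), the two means differ by $O(n^{-1/2})$ everywhere. For a large absolute $C$ and $z\ge C/n$, both have modulus at most $1/2$. This follows from Lemma 1(a) when $z\le n$, and from Lemma 1(b) when $z>n$. For $z<C/n$, the second identity shows that the means differ by $O(1/n)$.

In either case, the two distributions of a shot have Hellinger affinity at least $1-O(1/n)$. Conditioning successively on the past, the two full transcripts have affinity at least $(1-O(1/n))^{\mathcal K}$. A total variation distance of $1/3$ therefore requires $\mathcal K\gtrsim n$. ∎

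*Proof of Corollary 1.* The coefficients of a normalized superposition in the class have $\ell_1$ norm at most $\sqrt{s/\gamma}$. For $d\ge e^2R^2$, each coherent component has weight at most $e^{-d}$ on the levels $n\ge d$, by the Poisson tail bound. The state is thus within trace distance $\sqrt{s/\gamma}\,e^{-d/2}$ of $\mathcal S(d,d,1)$.

Run the protocol of Theorem 2 with accuracy $\epsilon/2$, failure probability $\delta/2$ and $d=\lceil C(R^2+\log(s/(\gamma\epsilon\delta)))\rceil$. It uses polynomially many shots. For large $C$, truncation therefore changes the state by at most $\epsilon/2$ and the outcome distribution by at most $\delta/2$.

For the lower bound, draw $\beta$ uniformly from the annulus $R/2\le|\beta|\le R$, and take the states $|\pm\beta\rangle$. Their trace distance exceeds $1/2$, and $F_{|\beta\rangle\langle\beta|}(\alpha)=e^{-2|\alpha-\beta|^2}$. Lemma 3(ii) applies with $\Omega$ a pair of discs of area $O(\log(2\mathcal K))$. Then $p=O(\log(2\mathcal K)/R^2)$, which proves the claim. ∎
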